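\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\TCal}{\mathcal{T}}

\begin{document}

\begin{center}
{\bf\LARGE Sharp Convergence Profiles for Closed-Loop\\[.2cm] High-Order Optimization}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We characterize the error sequences that a single convex function with Lipschitz $p$-th derivative, $p\ge2$, can force on a $p$-th order method. Our starting point is the closed-loop system of Lin and Jordan, whose discretizations have the rates $O(k^{-(3p+1)/2})$ for the objective gap and $O(k^{-3p})$ for the squared gradient norm. We first answer two questions about this system. Its regularity condition fails, for some initial data, for every nonconstant objective on $\br^d$. Nevertheless, every trajectory converges to a minimizer, either in finite time or at rates strictly faster than those known. We then give a tensor algorithm without line search whose best objective gap and gradient norm after $k$ oracle calls are at most $\ell h_k^{p+1}/(k+p)^p$ and $\ell h_k^p/(\sqrt k(k+p)^p)$. Here $\ell$ is the Lipschitz constant, and $h$ is a nonincreasing sequence whose Euclidean norm is at most an absolute constant times the initial distance to the minimizers. Conversely, in infinite dimension, every nonincreasing square-summable $h$ is realized as a lower bound by one function, at all $k$ simultaneously, against any deterministic or randomized algorithm. In particular, our algorithm has the rates $o(k^{-(3p+1)/2})$ and $o(k^{-(3p+1)})$ on every objective, and both oracle complexities are determined up to constants that do not depend on $p$.
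\end{abstract}

\section{Introduction}
Differential equations have become a standard tool for the design of accelerated methods. For first-order methods the damping is usually a prescribed function of time~\cite{SBC}. High-order acceleration is different, because the large-step condition of Monteiro and Svaiter~\cite{MS} ties the step size to the current state. Lin and Jordan~\cite{LJ} modeled this dependence by an inertial system with Hessian-driven damping and a feedback law. For a convex function $\Phi$ and parameters $\theta,c>0$, its first-order form is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot v=-\dot a\,\nabla\Phi(x),\qquad \dot x=\frac{\dot a}{a}(v-x)-\lambda\nabla\Phi(x),\qquad \dot a=\sqrt{\lambda a},\\[.1cm]
\lambda^p\|\nabla\Phi(x)\|^{p-1}=\theta,\qquad (x(0),v(0),a(0))=(x_0,v_0,c^2/4).
\end{array}\right.
\end{equation}
They proved global existence under a \emph{regularity condition}, namely that $\lambda$ is absolutely continuous on bounded intervals. For global solutions they obtained the rate $O(t^{-(3p+1)/2})$ for the objective gap and $O(t^{-3p})$ for the smallest squared gradient norm. They proved the same rates for the tensor algorithms of~\cite{Gas,JWZ,Bub}, each iteration of which contains a line search. They left open whether the regularity condition can be derived and whether the trajectories converge.

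The discrete bounds have since been improved. Kovalev and Gasnikov~\cite{KG} and Carmon et al.~\cite{Car} removed the cost of the line search. Dvurechensky et al.~\cite{Dvu} raised the exponent for the squared gradient norm from $3p$ to $3p+1$ up to a logarithm, and the accumulative regularization of Ji and Lan~\cite{JL} removes that logarithm when it is run with an optimal subroutine. The lower bound of Arjevani et al.~\cite{ASS} shows that these exponents are optimal.

These results do not say how fast one can converge on a fixed function, since the worst-case lower bound uses a different function for each $k$. They also leave a gap between the upper and lower bounds that grows with $p$. In this paper we settle both matters with one pair of inequalities.

\paragraph{Our contribution.} Throughout, $p\ge2$, $\HCal$ is a real Hilbert space (for instance $\br^d$), and $\Phi:\HCal\to\br$ is a convex $C^2$ function whose set $S$ of minimizers is nonempty. We write $R=\mathrm{dist}(x_0,S)$. In discrete time we also assume that the $p$-th derivative is $\ell$-Lipschitz, and we let $\Delta_k$ and $G_k$ be the smallest objective gap and the smallest gradient norm among the first $k$ queried points.
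\begin{enumerate}
\item We show that the regularity condition of~\cite{LJ} can fail (Proposition~\ref{prop:blowup}) and that it is not needed. Every trajectory of Eq.~\eqref{sys} either reaches a minimizer in finite time, or converges weakly to one with the rates $o(t^{-(3p+1)/2})$ and $o(t^{-3p})$ (Theorem~\ref{thm:flow}).

\item We give an algorithm, whose only inputs are $x_0$, $p$ and $\ell$, with the following property (Theorem~\ref{thm:upper}). For each $\Phi$ there is a nonincreasing sequence $h$ with $\|h\|_2\le CR$, where $C$ is an absolute constant, such that
\begin{equation}\label{profile}
\Delta_k\le\frac{\ell\,h_k^{p+1}}{(k+p)^p},\qquad G_k\le\frac{\ell\,h_k^{p}}{\sqrt k\,(k+p)^p}\qquad\text{for all }k\ge2.
\end{equation}
The crude estimate $h_k\le CR/\sqrt k$ recovers the best known rates. Since in fact $h_k=o(k^{-1/2})$, we obtain $\Delta_k=o(k^{-(3p+1)/2})$ and $G_k^2=o(k^{-(3p+1)})$.

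\item We prove the converse (Theorem~\ref{thm:lower}). If $\dim\HCal=\infty$, then for every nonincreasing square-summable $h$ and every algorithm there is one function, with $R\le117\|h\|_2$, on which both inequalities in Eq.~\eqref{profile} are reversed for all $k$. For randomized algorithms this holds with probability arbitrarily close to one.

\item We deduce that the oracle complexity of reaching error $\epsilon$ is
\begin{equation}\label{complexity}
\Theta\Big(1+\min\Big\{Q^{\frac2{3p+1}},\ (Q/p^p)^{\frac2{p+1}}\Big\}\Big)
\end{equation}
with absolute constants, where $Q=\ell R^{p+1}/\epsilon$ for the objective gap and $Q=\ell R^p/\epsilon$ for the gradient norm (Corollary~\ref{cor:complexity}).
\end{enumerate}

\paragraph{Further related work.} For $p=1$, summability of the weighted objective gaps is due to Chambolle and Dossal~\cite{CD}, and the rate $o(k^{-2})$ to Attouch and Peypouquet~\cite{AP}. We borrow their device of letting the weight in the Lyapunov function grow more slowly than it could. The idea of damping a step, in place of searching for its size, comes from~\cite{Car}. Our gradient-reduction routine is a high-order relative of the method OGM-G of Kim and Fessler~\cite{KF}; see also~\cite{LPR}. Running such a routine after an accelerated method was proposed for $p=1$ in~\cite{NGGD}. Attouch, Bo\c t and Nguyen~\cite{ABN} proved convergence of trajectories for a different closed-loop system and recorded the question for Eq.~\eqref{sys} as open. The last step of our answer uses the argument of Jang and Ryu~\cite{JR} and Bo\c t, Fadili and Nguyen~\cite{BFN} for Nesterov's method.

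Concerning the dependence on $p$, the upper bound $O(1+Q^{2/(3p+1)})$ for the objective gap in~\cite[Theorem~5]{KG}, which requires knowledge of $R$, already has a bounded constant. The lower bounds of~\cite{ASS,Nes} contain a factorial and are of order $p^{-2/3}Q^{2/(3p+1)}$. For randomized algorithms and a fixed horizon, Garg et al.~\cite{Garg} proved a lower bound with a logarithmic loss, which Dorn~\cite{Dorn} removed, with constants depending on $p$. Hinder and Jiang~\cite{HJ} prove asymptotic lower bounds using single functions on a Hilbert space, built as infinite sums of components. Our hard function is a smoothed maximum of affine functions, in the tradition of~\cite{NY,AH}, and we smooth it by the product-kernel technique of Loginov et al.~\cite[Lemma~D.3]{Log}. The new feature is that each affine piece has its own slope and its own smoothing radius. This allows us to prescribe the whole error sequence, and it also removes the factorial. To our knowledge, the two-sided characterization by Eq.~\eqref{profile} and the uniform formula~\eqref{complexity} are new.

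\paragraph{Organization.} Section~\ref{sec:system} treats local existence and the regularity condition. Section~\ref{sec:lyap} analyzes the trajectories. Section~\ref{sec:alg} turns this analysis into algorithms, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:conc} lists the remaining questions.

\paragraph{Notation.} We write $\Phi^\star=\min\Phi$ and $\Omega=\HCal\setminus S$, and $x^\star$ is the projection of $x_0$ onto $S$. The class $\FCal^p_\ell(\HCal)$ consists of the convex functions whose $p$-th Fr\'echet derivative is $\ell$-Lipschitz in operator norm, where $\ell>0$. An algorithm queries points $q_1,q_2,\ldots$ and receives $\Phi(q_k),\nabla\Phi(q_k),\ldots,\nabla^p\Phi(q_k)$. Each query is a measurable function of the earlier replies and possibly of a random seed. An output point counts as a query. Thus
\[
\Delta_k=\min_{i\le k}\Phi(q_i)-\Phi^\star,\qquad G_k=\min_{i\le k}\|\nabla\Phi(q_i)\|.
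\]
A \emph{profile} is a nonincreasing nonnegative sequence $h=(h_k)_{k\ge1}$ with $\|h\|_2^2=\sum_kh_k^2<\infty$.

\section{The Closed-Loop System and Its Regularity Condition}\label{sec:system}
In this section we define the maximal solution of Eq.~\eqref{sys} and show that its feedback law can blow up in finite time.

\subsection{Algebraic equation and maximal solution}
If $g\ne0$ and $\lambda^p\|g\|^{p-1}=\theta$, then the length $\rho=\lambda\|g\|$ satisfies
\begin{equation}\label{AE}
\rho=(\theta\|g\|)^{1/p},\qquad \lambda\rho^{p-1}=\theta.
\end{equation}
The algebraic equation makes $\lambda$ a positive, locally Lipschitz function of $x$ on the open set $\Omega$. With $a$ regarded as a state variable, Eq.~\eqref{sys} is therefore an autonomous equation with a locally Lipschitz vector field on $\Omega\times\HCal\times(0,\infty)$. By the Cauchy--Lipschitz theorem, each $(x_0,v_0)\in\Omega\times\HCal$ determines a unique maximal solution, defined on an interval $[0,T)$.

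\subsection{Failure of the regularity condition}
\begin{proposition}\label{prop:blowup}
Let $\HCal=\br^d$ and let $\Phi$ be nonconstant. For all $\theta,c>0$ there are initial data $(x_0,v_0)\in\Omega\times\br^d$ for which $T<\infty$ and $\lambda(t)\to\infty$ as $t\to T$. If $d=1$, the set of such data has nonempty interior.
\end{proposition}
\begin{proof}
The variable $\tau=2\sqrt a$ starts at $c$ and satisfies $\dot\tau=\sqrt\lambda$. With primes denoting derivatives in $\tau$, the system reads
\begin{equation}\label{sys-tau}
x'=\frac2\tau(v-x)-W(x),\qquad v'=-\frac\tau2\nabla\Phi(x),
\end{equation}
where $W=\theta^{\frac1{2p}}\|\nabla\Phi\|^{-\frac{p-1}{2p}}\nabla\Phi$. Setting $W=0$ on $S$ makes $W$ continuous on $\br^d$. It suffices to find a solution of Eq.~\eqref{sys-tau} on some interval $[c,\tau_*]$, with $\tau_*>c$, for which $x$ first meets $S$ at $\tau_*$. Indeed, $\lambda^{-1/2}$ is bounded along such a solution and tends to zero at $\tau_*$, so the substitution $t=\int_c^\tau\lambda^{-1/2}$ gives the claim.

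Let $\bar x$ be the projection onto $S$ of a point of $\Omega$, and let $w$ be the unit vector from $\bar x$ toward that point. Then $\langle x-\bar x,w\rangle>0$ implies $x\in\Omega$. At $(x,v)=(\bar x,\bar x-w)$ we have $\langle x',w\rangle=-2/\tau$. Hence there are a closed ball $U$ centered at this point and $m>0$ such that, on $[c,c+1]\times U$, the vector field is bounded and $\langle x',w\rangle\le-m$. Let $U'$ be the concentric open ball of half the radius. By Peano's theorem there is $\delta\in(0,1]$ such that solutions issued from $U'$ exist and stay in $U$ for a time $\delta$, forward or backward, within $[c,c+1]$.

Solve backward from $(\bar x,\bar x-w)$ at $\tau_*=c+\delta$. Then $\langle x(\tau)-\bar x,w\rangle\ge m(\tau_*-\tau)>0$ on $[c,\tau_*)$, as required. If $d=1$, every forward solution with $(x_0,v_0)\in U'$ and $0<(x_0-\bar x)w<m\delta$ reaches $\bar x$ before $\tau=c+\delta$. These data form a nonempty open set.
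\end{proof}

\section{Lyapunov Function and Convergence of Trajectories}\label{sec:lyap}
In this section we show that blow-up occurs only when the problem has been solved, and we sharpen the rates in the remaining case. For $z\in S$ we use the Lyapunov function of~\cite{LJ},
\[
\ECal_z(t)=a(t)(\Phi(x(t))-\Phi^\star)+\tfrac12\|v(t)-z\|^2,
\]
and we write $\ECal=\ECal_{x^\star}$.

\begin{theorem}\label{thm:flow}
Every maximal solution of Eq.~\eqref{sys} satisfies
\begin{equation}\label{int-grad}
\int_0^Tt^2\|\nabla\Phi(x(t))\|^{2/p}\,dt\le32p^2\theta^{-2/p}\ECal(0).
\end{equation}
If $T<\infty$, then $x(t)$ converges in norm to a minimizer as $t\to T$. If $T=\infty$, then $x(t)$ converges weakly to a minimizer, and
\[
\Phi(x(t))-\Phi^\star=o\big(t^{-\frac{3p+1}2}\big),\qquad \inf_{0\le s\le t}\|\nabla\Phi(x(s))\|^2=o(t^{-3p}).
\]
\end{theorem}
\begin{remark}
If a trajectory is stopped when it reaches $S$, then every initial condition gives a unique trajectory on $[0,\infty)$, and it obeys these rates. This strengthens~\cite[Theorems~3.1 and~3.7]{LJ} and dispenses with their hypothesis on $\lambda$.
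\end{remark}
The proof rests on two lemmas. We write $g=\nabla\Phi(x)$ and $\rho=\lambda\|g\|$. The first lemma is from~\cite{LJ}.

\begin{lemma}\label{lem:descent}
For every $z\in S$ we have $\dot\ECal_z\le-\|\dot v\|^2$. In particular, $\int_0^T\|\dot v\|^2dt\le\ECal(0)$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{sys}, $\dot\ECal_z=\dot a\,(\Phi(x)-\Phi^\star-\langle g,x-z\rangle)-a\lambda\|g\|^2$. The first term is nonpositive by convexity, and $a\lambda=\dot a^2$.
\end{proof}

The second lemma replaces the pointwise lower bound on $a$ in~\cite{LJ} by an integral bound.

\begin{lemma}\label{lem:hardy}
Let $\alpha(t)=2p/t$ and define $u>0$ by $u^{p-1}=\theta/(\alpha^{p+1}a)$. Then
\[
\int_0^T\max\{u,\rho/\alpha\}^2\,dt\le8\ECal(0).
\]
\end{lemma}
\begin{proof}
Put $\mu=\dot a/a$, so that $\lambda=\mu^2a$. By Eq.~\eqref{AE},
\[
\rho^{p-1}=\frac\theta{\mu^2a},\qquad \|\dot v\|=\frac\rho\mu,\qquad \|\dot v\|^{p-1}=\frac{\theta}{\mu^{p+1}a}.
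\]
Let $J=\{t:\mu(t)\le\alpha(t)\}$. These identities give $\max\{u,\rho/\alpha\}\le\|\dot v\|$ on $J$ and $\rho/\alpha\le u$ off $J$. The function $P=tu^2$ is nonnegative, tends to zero as $t\to0$, and satisfies
\[
\dot P=\frac{3p+1-2t\mu}{p-1}\,u^2.
\]
Thus $\dot P\le7u^2\le7\|\dot v\|^2$ on $J$ and $\dot P\le-u^2$ off $J$. Integration and Lemma~\ref{lem:descent} show that the integral of $u^2$ over the complement of $J$ is at most $7\ECal(0)$. The set $J$ contributes at most $\ECal(0)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:flow}:} Eq.~\eqref{int-grad} follows from Lemma~\ref{lem:hardy} and Eq.~\eqref{AE}. Since $\rho$ is continuous at $0$, the Cauchy--Schwarz inequality then gives $\int_0^T\rho\,dt<\infty$. Integrating $\frac d{dt}(ax)=\dot av-a\lambda g$, we obtain
\begin{equation}\label{average}
x(t)=\frac{a(0)x_0+\int_0^t\dot a(s)v(s)\,ds}{a(t)}-\int_0^t\frac{a(s)}{a(t)}\lambda(s)g(s)\,ds.
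\end{equation}
As $a$ is increasing, dominated convergence shows that the last integral converges in norm as $t\to T$. Its limit is zero if $a(t)\to\infty$.

Suppose that $T<\infty$. By Lemma~\ref{lem:descent}, $\dot v$ is integrable, so $v$ converges in norm. The weighted average in Eq.~\eqref{average} then converges, whether or not $a$ is bounded. Hence $x(t)$ has a limit $\bar x$. If $\bar x\in\Omega$, then $\lambda$ and $a$ are bounded, and $(x,v,a)$ converges to a point in the domain of the vector field. This contradicts maximality, so $\bar x\in S$.

Suppose that $T=\infty$. For $s\in[t/2,t]$ we have $u(t)\le2^{\frac{p+1}{p-1}}u(s)\le8u(s)$, so $tu(t)^2\le128\int_{t/2}^tu^2\to0$. Since $tu^2$ is a constant multiple of $(t^{(3p+1)/2}/a)^{2/(p-1)}$, this means that $a(t)/t^{(3p+1)/2}\to\infty$. The first rate follows from $\Phi(x)-\Phi^\star\le\ECal(0)/a$. The second follows because the part of the integral in Eq.~\eqref{int-grad} over $[t/2,t]$ tends to zero.

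Finally, $v$ is bounded, and so is $x$ by Eq.~\eqref{average}. All weak sequential cluster points of $x$ lie in $S$ by weak lower semicontinuity. Let $z,z'$ be two of them. As in~\cite{JR,BFN}, we note that $\ECal_z-\ECal_{z'}$ converges and differs from $\langle v,z'-z\rangle$ by a constant. By Eq.~\eqref{average}, $\langle x(t),z'-z\rangle$ converges too. Hence $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, that is, $z=z'$. \hfill$\square$

\section{Time Discretization and Optimal Acceleration}\label{sec:alg}
In this section we construct an algorithm that satisfies Eq.~\eqref{profile}. The proof of Lemma~\ref{lem:hardy} gains nothing when $\dot a/a$ exceeds a multiple of $p/t$. We therefore cap this growth rate. The cap is known in advance, and using it as the momentum coefficient removes the line search. A second routine then converts small objective gaps into small gradients.

\subsection{Tensor step and algorithms}
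From now on $\Phi\in\FCal_\ell^p(\HCal)$, and we fix
\begin{equation}\label{theta}
\theta=\Big(\frac34\Big)^p\frac{(p-1)!}{2\ell}\ \ge\ \frac1\ell\Big(\frac p8\Big)^p.
\end{equation}
The inequality follows from $p!\ge(p/e)^p$ and $2p\le2^p$. Given $y$, let $z$ minimize the regularized Taylor model of~\cite{Nes},
\[
z\mapsto\sum_{j=0}^p\frac1{j!}\nabla^j\Phi(y)[z-y]^j+\frac{2p\ell}{(p+1)!}\|z-y\|^{p+1}.
\]
Put $g=\nabla\Phi(z)$, and define $\lambda$ by the algebraic equation $\lambda^p\|g\|^{p-1}=\theta$. We write $(z,g,\lambda)=\TCal(y)$. This \emph{tensor step} costs two queries, at $y$ and at $z$. If it returns $g=0$, we stop. All later errors then vanish, and the estimates below hold with their sums truncated. We therefore assume that $g\ne0$ at every step.

\begin{lemma}\label{lem:step}
The tensor step is well defined and satisfies $\langle g,y-z\rangle\ge\lambda\|g\|^2$ and $\|y-z\|\le2\lambda\|g\|$.
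\end{lemma}
\begin{proof}
Write $r=\|z-y\|$. The Hessian of the Taylor polynomial is at least $-\ell r^{p-1}/(p-1)!$ times the identity, and that of the regularizer is at least $2\ell r^{p-1}/(p-1)!$ times the identity. The model is thus convex, continuous and coercive, so it has a minimizer. With $\theta_0=(p-1)!/(2\ell)$, stationarity and Taylor's formula give
\[
\|\theta_0g-r^{p-1}(y-z)\|\le\theta_0\frac{\ell r^p}{p!}\le\frac{r^p}4.
\]
Hence $\frac34r^p\le\theta_0\|g\|\le\frac54r^p$, and the angle between $g$ and $y-z$ has cosine at least $\sqrt{15/16}\ge\frac{15}{16}$. By Eq.~\eqref{AE}, $\lambda\|g\|=\frac34(\theta_0\|g\|)^{1/p}$ lies in $[\frac9{16}r,\frac{15}{16}r]$. Both claims follow.
\end{proof}

Algorithm~\ref{alg:gap} is the capped version of Eq.~\eqref{sys}. Algorithm~\ref{alg:grad} tries to find a gradient of norm at most $\epsilon$ within a given budget. Algorithm~\ref{alg:main} combines them and chooses $\epsilon$ by feedback from the best gradient found so far.

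\begin{algorithm}[!t]
\caption{Acceleration with capped feedback}\label{alg:gap}
\begin{algorithmic}
\STATE \textbf{STEP 0:} Given $x_0$, set $v_0=x_0$, $A_0=0$ and $k=1$.
\STATE \textbf{STEP 1:} Set $\alpha_k=\min\{1,6p/k\}$, $y_k=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1}$ and $(z_k,g_k,\lambda_k)=\TCal(y_k)$.
\STATE \textbf{STEP 2:} Set $a_k=\lambda_k$ if $k\le6p$, and $a_k=\min\{\lambda_k/\alpha_k,\ \alpha_kA_{k-1}\}$ otherwise.
\STATE \textbf{STEP 3:} Set $v_k=v_{k-1}-a_kg_k$ and $A_k=A_{k-1}+a_k/2$. Let $x_k$ minimize $\Phi$ over $\{x_{k-1},z_k\}$.
\STATE \textbf{STEP 4:} Increase $k$ by one and return to \textbf{STEP 1}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Gradient reduction}\label{alg:grad}
\begin{algorithmic}
\STATE \textbf{STEP 0:} Given $x$, an integer $N\ge2$ and $\epsilon>0$, define $\bar\lambda$ by $\bar\lambda^p(\sqrt N\epsilon)^{p-1}=\theta$. Set $s=0$ and $n=N$.
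\STATE \textbf{STEP 1:} Set $y=x-\frac14\bar\lambda ns$ and $(z,g,\lambda)=\TCal(y)$. If $\|g\|\le\epsilon$, stop with \textbf{success}.
\STATE \textbf{STEP 2:} Set $\gamma=\min\{1,\lambda/\bar\lambda\}$ and $\beta=\gamma/n$.
\STATE \textbf{STEP 3:} Update $x\leftarrow x+\gamma(z-x)$, $s\leftarrow s+\beta(g-s)$ and $n\leftarrow n\sqrt{1-\beta}$.
\STATE \textbf{STEP 4:} If $n<2$ or $3N$ tensor steps have been made, stop with \textbf{failure}. Otherwise return to \textbf{STEP 1}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Combined tensor algorithm}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{STEP 0:} Initialize Algorithm~\ref{alg:gap} at $x_0$ and set $j=1$.
\STATE \textbf{STEP 1:} Continue Algorithm~\ref{alg:gap} through iteration $N_j=2^j$. Let $H_j$ be the smallest norm of a gradient returned by any tensor step so far.
\STATE \textbf{STEP 2:} Run Algorithm~\ref{alg:grad} with input $(x_{N_j},N_j,5^{-p}H_j)$, leaving the state of Algorithm~\ref{alg:gap} unchanged.
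\STATE \textbf{STEP 3:} Increase $j$ by one and return to \textbf{STEP 1}.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
The following is our main upper bound. We have not tried to optimize its constant.

\begin{theorem}\label{thm:upper}
Let $p\ge2$ and let $\Phi\in\FCal_\ell^p(\HCal)$ have a minimizer. There is a profile $h$ with $\|h\|_2\le10^7R$ such that Algorithm~\ref{alg:main} satisfies
\[
\Delta_k\le\frac{\ell\,h_k^{p+1}}{(k+p)^p},\qquad G_k\le\frac{\ell\,h_k^{p}}{\sqrt k\,(k+p)^p}\qquad\text{for all }k\ge2.
\]
In particular, $\Delta_k=o(k^{-(3p+1)/2})$ and $G_k^2=o(k^{-(3p+1)})$.
\end{theorem}

We begin with the discrete counterparts of Lemmas~\ref{lem:descent} and~\ref{lem:hardy}. For the iterates of Algorithm~\ref{alg:gap}, define
\[
\delta_k=\Phi(x_k)-\Phi^\star,\qquad \eta_k=(\theta\alpha_k^{-p}\delta_k)^{\frac1{p+1}}.
\]

\begin{lemma}\label{lem:ddescent}
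Algorithm~\ref{alg:gap} satisfies $\sum_{k\ge1}(a_k\delta_k+a_k^2\|g_k\|^2)\le R^2$.
\end{lemma}
\begin{proof}
We have $\alpha_k(v_{k-1}-x^\star)=(y_k-z_k)+(1-\alpha_k)(z_k-x_{k-1})+\alpha_k(z_k-x^\star)$. Lemma~\ref{lem:step}, convexity and $\Phi(z_k)\ge\Phi(x_k)$ give
\[
\alpha_k\langle g_k,v_{k-1}-x^\star\rangle\ge\lambda_k\|g_k\|^2-(1-\alpha_k)(\delta_{k-1}-\delta_k)+\alpha_k\delta_k.
\]
For every $k$ we have $a_k\le\lambda_k/\alpha_k$, $(1-\alpha_k)a_k/\alpha_k\le A_{k-1}$ and $\delta_k\le\delta_{k-1}$. Multiplying by $a_k/\alpha_k$ therefore yields
\[
a_k\langle g_k,v_{k-1}-x^\star\rangle\ge a_k^2\|g_k\|^2-A_{k-1}(\delta_{k-1}-\delta_k)+a_k\delta_k.
\]
For $\ECal_k=A_k\delta_k+\frac12\|v_k-x^\star\|^2$ it follows that
\begin{align*}
\ECal_k-\ECal_{k-1}&=A_{k-1}(\delta_k-\delta_{k-1})+\tfrac12a_k\delta_k-a_k\langle g_k,v_{k-1}-x^\star\rangle+\tfrac12a_k^2\|g_k\|^2\\
&\le-\tfrac12\big(a_k\delta_k+a_k^2\|g_k\|^2\big).
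\end{align*}
We sum over $k$ and use $\ECal_0=R^2/2$.
\end{proof}

\begin{lemma}\label{lem:dhardy}
Algorithm~\ref{alg:gap} satisfies $\sum_{k\ge1}\eta_k^2\le11R^2$.
\end{lemma}
\begin{proof}
Define $w_k>0$ by $w_k^{p-1}=\theta/(\alpha_k^pa_k)$. Then $a_k\delta_k=\eta_k^{p+1}/w_k^{p-1}$. Distinguishing the cases $\eta_k\le w_k$ and $\eta_k>w_k$, we get
\begin{equation}\label{eta-w}
\eta_k^2\le w_k^2+a_k\delta_k.
\end{equation}
Let $J=\{k:a_k=\lambda_k/\alpha_k\}$, which contains all $k\le k_0:=6p$. By Eq.~\eqref{AE}, $w_k=a_k\|g_k\|$ for $k\in J$. In view of Eq.~\eqref{eta-w} and Lemma~\ref{lem:ddescent}, it suffices to prove that
\begin{equation}\label{capped}
\sum_{k\notin J}w_k^2\le10\sum_{k\in J}w_k^2.
\end{equation}

For $k>k_0$ define $u_k>0$ by $u_k^{p-1}=\theta/(\alpha_k^{p+1}A_{k-1})$, and put $P_k=ku_k^2$. Then $u_k\le w_k$, with equality when $k\notin J$, and
\[
\frac{P_{k+1}}{P_k}=\Big(1+\frac1k\Big)^{\frac{3p+1}{p-1}}\Big(\frac{A_{k-1}}{A_k}\Big)^{\frac2{p-1}}.
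\]
Since $k\ge13$, this ratio is always at most $e^{7/k}\le1+10/k$. If $k\notin J$, then $A_k/A_{k-1}=1+\alpha_k/2\ge e^{0.4\alpha_k}$, and the ratio is at most
\[
\exp\Big(\frac{3p+1-4.8p}{(p-1)k}\Big)\le e^{-1.8/k}\le1-\frac1k.
\]
Thus, for $k>k_0$, the increment $P_{k+1}-P_k$ is at most $10w_k^2$ if $k\in J$ and at most $-w_k^2$ if $k\notin J$.

It remains to bound the initial value. For each $i\le k_0$ we have $A_{k_0}\ge a_i/2=\theta/(2w_i^{p-1})$, and hence
\[
P_{k_0+1}\le4k_0(1+1/k_0)^7w_i^2\le10k_0w_i^2.
\]
Averaging over $i$ gives $P_{k_0+1}\le10\sum_{i\le k_0}w_i^2$. Summing the increments and using $P_k\ge0$ proves Eq.~\eqref{capped}.
\end{proof}

The analysis of Algorithm~\ref{alg:grad} uses a second Lyapunov function, in which an affine minorant of $\Phi$ plays the role of the point $v$.

\begin{lemma}\label{lem:dual}
Algorithm~\ref{alg:grad} stops with success whenever its input satisfies
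\begin{equation}\label{dual-hyp}
\theta\,(\Phi(x)-\Phi^\star)\le\frac N{128}\big(\theta\sqrt N\epsilon\big)^{\frac{p+1}p}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\|g\|>\epsilon$ at every step. A superscript $+$ denotes a value after one step. We maintain an affine function $L\le\Phi$ with gradient $s$. Initially $L\equiv\Phi^\star$, and $L^+=(1-\beta)L+\beta L_z$, where $L_z=\Phi(z)+\langle g,\cdot-z\rangle$. Put
\[
E=\Phi(x)-L(x)\ge0,\qquad \Gamma=\frac{\bar\lambda n^2}4,\qquad V=\frac E\Gamma+\frac12\|s\|^2.
\]
Eq.~\eqref{dual-hyp} says that initially $E\le\bar\lambda N^2\epsilon^2/128$, that is, $V\le\epsilon^2/32$. We claim that each step starting with $V\le\epsilon^2/32$ satisfies
\begin{equation}\label{dual-descent}
V^+\le V-\beta^2\|g\|^2.
\end{equation}

Let $D=\Phi(x)-L_z(x)\ge0$, so that $\Phi(z)-\Phi(x)=\langle g,z-x\rangle-D$. Convexity along the segment from $x$ to $z$ gives
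\[
(\Phi-L_z)(x^+)\le(1-\gamma)D,\qquad (\Phi-L)(x^+)\le E+\gamma\big(\langle g-s,z-x\rangle-D\big).
\]
We combine these with weights $\beta$ and $1-\beta$. The coefficient of $D$ is $\beta-\gamma\le0$, so
\[
E^+\le(1-\beta)\big(E+\gamma\langle g-s,z-x\rangle\big).
\]
Since $\Gamma^+=(1-\beta)\Gamma$ and $\gamma(y-x)/\Gamma=-\beta s$, it follows that
\[
\frac{E^+}{\Gamma^+}\le\frac E\Gamma+\frac\gamma\Gamma\langle g-s,z-y\rangle-\beta\langle g-s,s\rangle.
\]
The last term cancels the cross term in $\frac12\|s^+\|^2$. Therefore
\[
V^+-V\le\frac\gamma\Gamma\langle g-s,z-y\rangle+\frac{\beta^2}2\|g-s\|^2.
\]
Now $\|s\|\le\sqrt{2V}\le\epsilon/4\le\|g\|/4$. Hence $\|g-s\|^2\le2\|g\|^2$, and Lemma~\ref{lem:step} gives $\langle g-s,z-y\rangle\le-\frac12\lambda\|g\|^2$. Also $\gamma\lambda/\Gamma\ge\gamma^2\bar\lambda/\Gamma=4\beta^2$. This proves Eq.~\eqref{dual-descent}. By induction it holds at every step, and so $\sum\beta^2\|g\|^2\le\epsilon^2/32$.

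If $\gamma=1$, then $\beta\|g\|\ge\epsilon/n$. If $\gamma<1$, then $\|g\|>\sqrt N\epsilon$, so Eq.~\eqref{AE} gives $\lambda\|g\|\ge\bar\lambda\sqrt N\epsilon$ and
\[
\beta\|g\|\ge\sqrt N\epsilon/n\ge\epsilon/\sqrt N.
\]
In both cases $n^2\ge32$, whence $n^+\ge4$. The algorithm therefore makes all $3N$ steps. At most $N/32$ of them have $\gamma<1$. Each of the others replaces $n$ by $\sqrt{n^2-n}\le n-\frac12$, and there are more than $2N$ of these. This is impossible, since $n$ starts at $N$, never increases and stays positive.
\end{proof}

\begin{remark}
Given a bound $\delta$ on the initial objective gap, Lemma~\ref{lem:dual} yields $\|g\|\le\epsilon$ in $O(1+(\ell\delta^p/\epsilon^{p+1})^{2/(3p+1)})$ steps of a single loop. This is the bound of~\cite{Dvu} for that setting without its logarithmic factor.
\end{remark}

\paragraph{Proof of Theorem~\ref{thm:upper}:} Put $N_0=1$ and $H_0=\|g_1\|$. For $j\ge0$ define
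\[
\zeta_j=\alpha_{N_j}^{-1}\big(\theta\sqrt{N_j}H_j\big)^{1/p},\qquad \Psi_j=N_j\zeta_j^2.
\]
Since $\delta_k$ is nonincreasing, $\eta_{N_j}\le2\eta_k$ for $N_j/2<k\le N_j$. Lemma~\ref{lem:dhardy} thus gives
\begin{equation}\label{dyadic}
\sum_{j\ge0}N_j\eta_{N_j}^2\le88R^2.
\end{equation}
By definition, $\Psi_{j+1}\le12(H_{j+1}/H_j)^{2/p}\Psi_j$, and $H_{j+1}\le H_j$. Lemma~\ref{lem:ddescent} gives $\Psi_0=a_1^2\|g_1\|^2\le R^2$, so $\Psi_1\le12R^2$.

Let $j\ge1$. If the $j$-th run of Algorithm~\ref{alg:grad} succeeds, then $H_{j+1}\le5^{-p}H_j$ and $\Psi_{j+1}\le\Psi_j/2$. If it fails, then Eq.~\eqref{dual-hyp} is violated. With $N=N_j$, this reads
\[
\alpha_N^p\eta_N^{p+1}>\frac N{128}\Big(\frac{\alpha_N\zeta_j}5\Big)^{p+1}.
\]
As $N\alpha_N\ge2$ and $64^{1/(p+1)}\le4$, we obtain $\zeta_j\le20\eta_N$. In either case,
\[
\Psi_{j+1}\le\tfrac12\Psi_j+4800N_j\eta_{N_j}^2.
\]
Summing this recursion and using Eq.~\eqref{dyadic}, we find
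\begin{equation}\label{total}
\sum_{j\ge0}N_j\big(\eta_{N_j}^2+\zeta_j^2\big)\le10^6R^2.
\end{equation}

We now count queries. Let $B_0=\{1,\ldots,15\}$, and let $B_j=\{k:8N_j\le k<16N_j\}$ for $j\ge1$. The point $x_{N_j}$ and the value $H_j$ are available after at most $N_j+3\sum_{1\le i<j}N_i<4N_j$ tensor steps, and after one step when $j=0$. Every $x_k$ is a queried point. Hence $\Delta_k\le\delta_{N_j}$ and $G_k\le H_j$ for all $k\in B_j$ with $k\ge2$. For such $k$, Eq.~\eqref{theta} gives
\[
\theta\ell\alpha_{N_j}^{-p}\ge\Big(\frac{\max\{6p,N_j\}}{48}\Big)^p\ge\Big(\frac{N_j+p}{56}\Big)^p\ge\Big(\frac{k+p}{896}\Big)^p.
\]
Using also $\sqrt k\le4\sqrt{N_j}\le2^p\sqrt{N_j}$, we conclude that
\[
\Delta_k\le\frac{\ell\,(896\eta_{N_j})^{p+1}}{(k+p)^p},\qquad G_k\le\frac{\ell\,(1792\zeta_j)^p}{\sqrt k\,(k+p)^p}.
\]
For $k\in B_j$ set $h_k^2=1792^2\sum_{i\ge j}(\eta_{N_i}^2+\zeta_i^2)$. This sequence is nonincreasing and gives the two claimed bounds. The set $B_0\cup\dots\cup B_i$ has fewer than $16N_i$ elements, so Eq.~\eqref{total} yields $\|h\|_2\le1792\cdot4\cdot10^3R\le10^7R$. The last assertion follows from $kh_k^2\le2\sum_{i\ge k/2}h_i^2\to0$. \hfill$\square$

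\section{Matching Lower Bound}\label{sec:lower}
In this section we show that every profile occurs, so that Theorem~\ref{thm:upper} can be improved only in its absolute constant.

\begin{theorem}\label{thm:lower}
Let $\dim\HCal=\infty$, $p\ge2$, $\ell>0$ and $\nu\in(0,1)$. For every profile $h$ and every algorithm, possibly randomized, there is $\Phi\in\FCal^p_\ell(\HCal)$ with $R\le117\|h\|_2$ such that, with probability at least $1-\nu$,
\[
\Delta_k\ge\frac{\ell\,h_k^{p+1}}{(k+p)^p},\qquad G_k\ge\frac{\ell\,h_k^{p}}{\sqrt k\,(k+p)^p}\qquad\text{for all }k\ge1.
\]
If $h$ has only $M$ positive terms and the algorithm is deterministic, the same holds in $\br^d$ for every $d\ge2M$.
\end{theorem}
\begin{remark}
For example, an objective gap of order $k^{-(3p+1)/2}(\log k)^{-s}$ can be forced on every algorithm at all large $k$ if and only if $s>(p+1)/2$. For a gradient norm of this order, the condition is $s>p/2$. Taking $h$ constant on $\{1,\ldots,k\}$ and zero afterward shows that the little-$o$ rates cannot be uniform over the class.
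\end{remark}

\subsection{Construction of the hard function}
We may assume that $x_0=0$ and $h_1>0$. Let $M\le\infty$ be the number of positive terms of $h$. All indices below are finite and at most $M$; for $k>M$ there is nothing to prove. Define the nonincreasing sequences
\[
\omega_k=\frac p{k+p},\qquad r_k=13\,\omega_kh_k,\qquad b_k=104\,h_k,\qquad \kappa_k=\ell\Big(\frac{h_k}{k+p}\Big)^p=\ell\Big(\frac{r_k}{13p}\Big)^p.
\]
Let $\xi_{il}$ be independent random variables with density $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Put $\xi_i=\frac{r_i}p\sum_{l=1}^p\xi_{il}$, so that $|\xi_i|\le r_i$. For $y\in\br^m$ define
\[
f_m(y)=\max\Big\{0,\ \max_{i\le m}\kappa_i(b_i-y_i)\Big\},\qquad F_m(y)=\mathbb E f_m(y_1+\xi_1,\ldots,y_m+\xi_m).
\]

\begin{lemma}\label{lem:smooth}
For every $m$ we have $F_m\in\FCal_\ell^p(\br^m)$.
\end{lemma}
\begin{proof}
Convexity is clear. The function $F_m$ is the convolution of $f_m$ with $p$ copies of the even, compactly supported $C^1$ density $K(y)=\prod_{i\le m}\frac p{r_i}\psi(py_i/r_i)$. Under $\psi$, the variable $\psi'/\psi$ has mean zero and variance $\pi^2$. As in~\cite{Log}, independence and the Cauchy--Schwarz inequality give $\|\partial_uK\|_{L^1}\le\pi p\|u/r\|$, where $u/r=(u_i/r_i)_i$. Moreover, $|\partial_wf_m|\le\max_i\kappa_i|w_i|$ almost everywhere. We put one derivative on $f_m$ and one on each copy of $K$. This shows that $F_m\in C^{p+1}$ and that $X=\nabla^{p+1}F_m(y)$ satisfies
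\begin{equation}\label{mixed}
|X[w,u,\ldots,u]|\le\Big(\max_i\kappa_i|w_i|\Big)\big(\pi p\|u/r\|\big)^p.
\end{equation}

Since the radii differ, we arrange for the derivative on $f_m$ to fall on the coordinates of smallest radius. Fix a unit vector $u$. For $j\ge0$ let $u^j$ be its restriction to $\{i:2^{-j-1}r_1<r_i\le2^{-j}r_1\}$, and put
\[
U^j=\sum_{l<j}u^l,\qquad \sigma_j^2=\sum_{l\le j}4^{l-j}\|u^l\|^2.
\]
Then $\sigma_j\le1$ and $\sum_j\sigma_j^2\le4/3$. For $t\in[0,1]$ we have
\[
\|(U^j+tu^j)/r\|\le\frac{2^{j+1}\sigma_j}{r_1},\qquad \max_i\kappa_i|u_i^j|\le\ell\Big(\frac{2^{-j}r_1}{13p}\Big)^p\|u^j\|.
\]
Telescoping over $j$ and applying Eq.~\eqref{mixed}, we obtain
\begin{align*}
|X[u]^{p+1}|&=(p+1)\Big|\sum_j\int_0^1X[u^j,U^j+tu^j,\ldots,U^j+tu^j]\,dt\Big|\\
&\le(p+1)\Big(\frac{2\pi}{13}\Big)^p\ell\sum_j\|u^j\|\sigma_j^p\ \le\ \frac{p+1}{2^p}\cdot\frac2{\sqrt3}\,\ell\ \le\ \ell.
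\end{align*}
By Banach's theorem~\cite{Ban}, the operator norm of a symmetric multilinear form on a Euclidean space equals the supremum of its absolute value over equal unit arguments. Hence $\|X\|\le\ell$.
\end{proof}

Given orthonormal vectors $e_1,e_2,\ldots$, let $\Phi_m(x)=F_m(\langle e_1,x\rangle,\ldots,\langle e_m,x\rangle)$. Set $\Phi=\Phi_M$ if $M<\infty$, and $\Phi=\lim_m\Phi_m$ otherwise.

\begin{lemma}\label{lem:limit}
We have $\Phi\in\FCal^p_\ell(\HCal)$, $\Phi^\star=0$ and $R\le117\|h\|_2$.
\end{lemma}
\begin{proof}
Each $\Phi_m$ lies in $\FCal_\ell^p(\HCal)$ by Lemma~\ref{lem:smooth}. Suppose that $M=\infty$, and let $\varphi=\Phi_{m'}-\Phi_m$ with $m'>m$. Then $0\le\varphi(x)\le\kappa_{m+1}(117h_1+\|x\|)$, so $(\Phi_m)$ converges uniformly on bounded sets. Let $0<\tau\le1$. The Taylor polynomial of degree $p$ of $\varphi$ at $x$ differs from $\varphi$ by at most $2\ell\tau^{p+1}$ on the ball of radius $\tau$ about $x$. We restrict it to lines through $x$ and use the equivalence of norms on univariate polynomials of degree at most $p$, followed by polarization. This gives a constant $C_p$ such that
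\[
\|\nabla^j\varphi(x)\|\le C_p\tau^{-j}\Big(\sup_{\|x'-x\|\le1}|\varphi(x')|+2\ell\tau^{p+1}\Big),\qquad j\le p.
\]
Letting $m\to\infty$ and then $\tau\to0$ shows that the derivatives of $\Phi_m$ up to order $p$ are uniformly Cauchy on bounded sets. Thus $\Phi\in\FCal_\ell^p(\HCal)$.

For any $M$, the function $\Phi$ is nonnegative and vanishes at $\sum_i(b_i+r_i)e_i$. This vector has norm at most $117\|h\|_2$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $|\langle e_i,x\rangle|\le r_i$ for all $i\ge k$. Then $\Phi=\Phi_k$ near $x$, and
\[
\Phi(x)\ge\kappa_kh_k,\qquad \|\nabla\Phi(x)\|\ge\kappa_k/\sqrt k.
\]
\end{lemma}
\begin{proof}
Consider the terms $t_i=\kappa_i(b_i-\langle e_i,x\rangle-\xi_i)$. Since $2r_i=\omega_ib_i/4$, every realization of $\xi$ satisfies
\[
t_k\ge(1-\omega_k/4)\kappa_kb_k,\qquad t_i\le(1+\omega_k/4)\kappa_{k+1}b_{k+1}\quad\text{for }i>k.
\]
Moreover,
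\[
\frac{\kappa_kb_k}{\kappa_{k+1}b_{k+1}}\ge\Big(1+\frac1{k+p}\Big)^p\ge1+\omega_k>\frac{1+\omega_k/4}{1-\omega_k/4}.
\]
So $t_k$ exceeds zero and all later terms by a positive margin that does not depend on $\xi$. All terms are $\kappa_1$-Lipschitz in $x$. Hence, on a fixed ball about $x$, we have $\Phi_m=\Phi_k=\mathbb E\max_{i\le k}t_i$ for all $m\ge k$. In particular, $\Phi(x)\ge\frac34\kappa_kb_k\ge\kappa_kh_k$.

Almost surely the maximum at $x$ is attained at a single index. If $\mu_i$ is the probability that this index is $i$, dominated convergence gives $\nabla\Phi(x)=-\sum_{i\le k}\mu_i\kappa_ie_i$. Since $\sum_{i\le k}\mu_i=1$ and $\kappa_i\ge\kappa_k$, its norm is at least $\kappa_k/\sqrt k$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}:} We choose nonrandom vectors $e_k$ inductively, while simulating the algorithm with its $k$-th query answered by $\Phi_k$. Once $e_1,\ldots,e_{k-1}$ are fixed, the simulated queries $q_1,\ldots,q_k$ are well-defined random vectors. Take an infinite orthonormal sequence orthogonal to $e_1,\ldots,e_{k-1}$. By Bessel's inequality, its inner products with $q_1,\ldots,q_k$ tend to zero for every seed. It therefore has a member $e_k$ such that
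\[
\mathbb P\Big(\max_{i\le k}|\langle e_k,q_i\rangle|>r_k\Big)\le2^{-k}\nu.
\]
For a deterministic algorithm in dimension $d\ge2M$, we take $e_k$ orthogonal to $e_1,\ldots,e_{k-1}$ and $q_1,\ldots,q_k$.

With probability at least $1-\nu$, we have $|\langle e_i,q_k\rangle|\le r_i$ for all $i\ge k\ge1$. On this event Lemma~\ref{lem:local} shows that each simulated reply is the reply of $\Phi$. By induction, the simulation coincides with the run on $\Phi$. The bounds $\kappa_kh_k$ and $\kappa_k/\sqrt k$ are nonincreasing in $k$, so they also bound $\Delta_k$ and $G_k$ from below. Together with Lemma~\ref{lem:limit}, this proves the theorem. \hfill$\square$

\subsection{Oracle complexity uniformly in the order}
\begin{corollary}\label{cor:complexity}
Fix $p\ge2$ and $\ell,R,\epsilon>0$. Consider the least $k\ge2$ such that, in every dimension $d$, some deterministic algorithm guarantees $\Delta_k\le\epsilon$ for all $\Phi\in\FCal_\ell^p(\br^d)$ with a minimizer within distance $R$ of $x_0$. This number is given by Eq.~\eqref{complexity} with $Q=\ell R^{p+1}/\epsilon$ and absolute constants. The same holds for $G_k\le\epsilon$ with $Q=\ell R^p/\epsilon$.
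\end{corollary}
\begin{proof}
Let $\phi(k)=k^{(p+1)/2}(k+p)^p$ and $C=10^7$. We apply Theorem~\ref{thm:upper} with $h_k\le CR/\sqrt k$, and Theorem~\ref{thm:lower} with $h_i=R/(117\sqrt k)$ for $i\le k$ and $h_i=0$ afterward. For either criterion, the best worst-case error after $k$ queries, divided by $\epsilon$, lies between $117^{-(p+1)}Q/\phi(k)$ and $C^{p+1}Q/\phi(k)$.

The minimum $k_*$ in Eq.~\eqref{complexity} solves $k_*^{(p+1)/2}\max\{k_*,p\}^p=Q$, so $Q\le\phi(k_*)\le2^pQ$. Since $\phi(k)/k^{(p+1)/2}$ is increasing, every $k\ge\max\{2,C^2k_*\}$ suffices, and no $k\le k_*/234^2$ does.
\end{proof}

\section{Conclusions}\label{sec:conc}
The closed-loop system of Lin and Jordan converges from every initial condition, although its feedback law may blow up. The integral estimate behind this fact carries over to discrete time, where it leads to a square-summability condition on the rescaled errors. Our lower bound shows that this condition describes exactly, up to an absolute constant in the initial distance, which convergence profiles can be forced on $p$-th order methods.

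Some questions remain. Our algorithm uses exact tensor steps and a known $\ell$, its gradient bound concerns the best queried point, and its constant is large. It would be useful to obtain the same profile with an adaptive, inexact method. We also do not know whether the regularity condition holds for almost every initial condition when the set of minimizers has codimension at least two.

\end{document}
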